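# Finite Menus of Cost Corrections for Robust Traffic Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider a network with $m$ paths, $r<m$ origin-destination pairs and $\ell\ge2$ criteria. We show that $m-r+1$ constant corrections, fixed in advance, are necessary and sufficient for every continuous path cost to acquire a strict equilibrium from one of them. For one origin-destination pair and fixed $\ell$, we bound the radius of robustness that $N$ corrections of norm at most one can guarantee. It is exponentially small in $m$ when $N=m$. When $N=\lceil(1+\gamma)m\rceil$ with $\gamma>0$ fixed, it lies, up to constants, between $m^{-(2/\gamma+2)/(\ell-1)}$ and $m^{-2\lceil1/\gamma\rceil/(\ell-1)}$. When $N\ge m^2$, we determine it up to a constant factor.

**Keywords** Multi-criteria transportation network · Strict equilibrium · Radius of robustness · Finite adaptability

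**Mathematics Subject Classification** 90B10 · 90C29 · 05C35

## 1 Preliminaries

Let $G$ be a transportation network with a set $W$ of $r$ origin-destination (OD) pairs. Each pair $w$ has a demand $d_w>0$ and a nonempty set $P_w$ of available paths, and $P=\bigcup_wP_w$ has $m>r$ elements. Two distinct paths of the same $P_w$ are called *rivals*. The set $K$ of feasible flows consists of the nonnegative vectors $(y_p)_{p\in P}$ with $\sum_{p\in P_w}y_p=d_w$ for all $w$.

A *cost* is a family $c=(c_p)_{p\in P}$ of continuous functions from $K$ to the Euclidean space $\mathbb R^\ell$, where $\ell\ge2$. Its norm is $\|c\|=\max_{p,y}\|c_p(y)\|$. A flow $y\in K$ is an *equilibrium* of $c$ if no path $p$ with $y_p>0$ has a rival $q$ such that
$$c_p(y)-c_q(y)\in\mathbb R^\ell_+\setminus\{0\}.$$
We refer to [5, 10] for this model.

The *radius of robustness* $\rho(y,c)$ of an equilibrium is the supremum of the numbers $\delta\ge0$ such that $y$ is an equilibrium of every cost within distance $\delta$ of $c$. The equilibrium is *strict* if its radius is positive. These notions are due to Minh and Phuong, who proved that an arbitrarily small change of the cost makes a given equilibrium strict [11, Theorem 2].

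Their change is computed from the exact values of the cost. An operator who must have tariffs approved before the cost is known can only prepare a finite list and choose from it afterwards. In robust optimization this is called finite adaptability [1]. We ask how long the list must be and what radius it can guarantee.

A *correction* is a constant cost $\tau=(\tau_p)_{p\in P}$ with $\|\tau\|\le1$, and a *menu* is a list $\tau^1,\dots,\tau^N$ of corrections. Let $\rho(c)$ be the supremum of $\rho(y,c)$ over all equilibria $y$ of $c$, and put
$$\kappa_G(N)=\sup_{\tau^1,\dots,\tau^N}\ \inf_c\ \max_{1\le t\le N}\rho(c+\tau^t).$$
By scaling, a budget $\varepsilon$ for the corrections gives the value $\varepsilon\kappa_G(N)$. When $r=1$ we write $\kappa(m,N)$.

**Example 1** Take two parallel paths, demand $30$, and
$$c_1(y,\xi)=\binom{10+y_1+\xi}{10+y_1-\xi},\qquad c_2(y,\xi)=\binom{10+y_2}{10+y_2},\qquad \xi\in[-2,2].$$
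Every correction satisfies $\tau_1-\tau_2=a(1,1)+b(1,-1)$ with $a^2+b^2\le2$. If $\xi=-b$, the only equilibrium uses both paths at equal corrected costs, and it is not strict. Hence no single correction serves all $\xi$. The two corrections with $a=0$ and $b=\pm\sqrt2$ do: by Lemma 1 below, one of them gives the flow $(15,15)$ a radius of at least $1/\sqrt2$.

We shall prove that $\kappa_G(N)>0$ exactly when $N\ge m-r+1$ (Theorem 1). Thus finitely many arbitrarily small translates of the set of costs having a strict equilibrium cover the whole space of costs, which is much stronger than density. Our main results show how little robustness a short menu provides. For one OD pair, fixed $\ell$ and $m\to\infty$, they include the following.

| Length $N$ | $\kappa(m,N)^{\ell-1}$ | Result |
|---|---|---|
| $m$ | $2^{-\Theta(m)}$ | Proposition 2 |
| $m-1+j$, with $j=o(m)$ and $j=m^{1-o(1)}$ | $m^{-(2+o(1))m/j}$ | Theorem 3 |
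| $\lceil(1+\gamma)m\rceil$, with $\gamma>0$ fixed | $\Omega(m^{-2/\gamma-2})$ and $O(m^{-2\lceil1/\gamma\rceil})$ | Theorem 2 |
| at least $m^2$ | $\Theta(\min\{\log N,m\}/m^2)$ | Theorem 4 |

The costs that defeat a menu are positive, affine and increasing, and each path's cost depends only on its own flow. On a network of parallel arcs they are ordinary arc costs.

We know of no earlier work on such menus. The closest results are combinatorial. Edge labelings of complete bipartite graphs without zero-sum cycles have been studied in connection with maximally recoverable codes [2, 6, 9], and Proposition 2 rests on the bounds of Kane, Lovett and Rao [9]. That route gives no decay in $m$ once $N-m$ is proportional to $m$. For Theorems 2 and 3 we adapt Janzer's method of counting degenerate closed walks [7]. For Theorem 2 we also use a random choice of roots in the spirit of Janzer, Sudakov and Tomon [8].

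The following notation is used throughout.

- $\nu=\ell-1$, and $e\in\mathbb R^\ell$ is the vector of ones.
- $H=e^\perp$ is identified isometrically with $\mathbb R^\nu$. Its unit ball is $B$, and $\Pi$ is the orthogonal projection onto $H$.
- For $x\in H^P$, $\operatorname{sep}(x)$ is the minimum of $\|x_p-x_q\|$ over all rivals $p,q$.
- $v^+$ and $v^-$ are the positive and negative parts of a vector $v$.
- $\lesssim$ denotes inequality up to a positive constant factor, and $\asymp$ means that both $\lesssim$ and $\gtrsim$ hold.

## 2 Menus of Corrections

We first reduce the problem to one about separating points of $H$.

**Lemma 1** *If $y$ is an equilibrium of $c$, then*
$$\rho(y,c)=\tfrac12\min\left\{\|(c_q(y)-c_p(y))^+\|:\ y_p>0,\ q\text{ is a rival of }p\right\}.$$

*Proof* The distance from $v=c_q(y)-c_p(y)$ to $-\mathbb R^\ell_+$ is $\|v^+\|$. A change of cost of norm $\delta$ moves $v$ by at most $2\delta$, so $q$ cannot dominate $p$ when $2\delta<\|v^+\|$. When $2\delta>\|v^+\|$, there is $u$ with $\|u\|\le2\delta$ such that all components of $v-u$ are negative. Adding $u/2$ to $c_p$ and subtracting it from $c_q$ destroys the equilibrium. $\square$

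Formulas of this kind are familiar in discrete multi-criteria optimization [3]. The one in [11, Theorem 2] has the factor $\sqrt\ell/2$, which for the Euclidean norm should be $1/2$.

Every cost $c$ has a *scalar equilibrium*, that is, a flow in which each used path minimizes $\langle c_p(y),e\rangle$ within its OD pair. This is the classical existence theorem for continuous single-criterion costs [12].

**Lemma 2** *(i) Let $y$ be a scalar equilibrium of $c$, and let $x_p=\Pi c_p(y)$. For every $\sigma\in H^P$, the flow $y$ is an equilibrium of $c+\sigma$, and*
$$\rho(y,c+\sigma)\ge\operatorname{sep}(x+\sigma)/(2\sqrt\ell).$$

*(ii) Let $x\in H^P$, let $M>2m(1+\max_p\|x_p\|)$, and define*
$$c_p(y)=x_p+M(1+y_p/d_w)\,e,\qquad p\in P_w.\tag{1}$$
*Then $\rho(c+\tau)\le\frac12\operatorname{sep}(x+\Pi\tau)$ for every correction $\tau$.*

*Proof* (i) Let $y_p>0$, let $q$ be a rival of $p$, and put $v=c_q(y)+\sigma_q-c_p(y)-\sigma_p$. Since $\langle v,e\rangle\ge0$, the path $q$ does not dominate $p$. If $v^-\ne0$, then $v^+$ has at most $\ell-1$ nonzero components, and
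$$\|v^-\|\le\|v^-\|_1\le\|v^+\|_1\le\sqrt{\ell-1}\,\|v^+\|.$$
In all cases $\operatorname{sep}(x+\sigma)\le\|\Pi v\|\le\|v\|\le\sqrt\ell\,\|v^+\|$, and Lemma 1 applies.

(ii) Suppose a feasible flow has $y_p=0$ for some $p\in P_w$. Some rival $q$ has $y_q\ge d_w/m$. By the choice of $M$, the corrected cost of $q$ exceeds that of $p$ in every component. Hence every equilibrium of $c+\tau$ uses all paths.

For any two rivals, both cost differences $v$ and $-v$ therefore occur in Lemma 1. Choose the sign so that $\langle v,e\rangle\le0$. Then $v\le\Pi v$ componentwise, and so $\|v^+\|\le\|\Pi v\|$. Minimizing over rivals proves (ii). $\square$

For $\sigma^1,\dots,\sigma^N\in B^P$, set
$$\Delta(\sigma)=\inf_{x\in H^P}\max_t\operatorname{sep}(x+\sigma^t).$$
Lemma 2 gives
$$\frac1{2\sqrt\ell}\sup_\sigma\Delta(\sigma)\ \le\ \kappa_G(N)\ \le\ \frac12\sup_\sigma\Delta(\sigma)\ \le\ 1.\tag{2}$$
The last inequality follows by taking $x=0$. By a *random menu* we mean one whose vectors $\sigma^t_p$ are independent and uniform in $B$.

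**Theorem 1** *If $N\le m-r$, then for every menu there is a cost $c$ of the form (1) such that none of the costs $c+\tau^t$ has a strict equilibrium. If $N=m-r+j$ with $j\ge1$, then*
$$\kappa_G(N)\ge\frac1{2\sqrt\ell}\,(3^\nu m^2)^{-N/(\nu j)}.\tag{3}$$
*A random menu guarantees this radius for all costs with probability at least $1-2^{-N}$.*

*Proof* Let $N\le m-r$. Choose a path $p_w$ in each $P_w$, and assign to each $t$ its own path $q_t$ among the other $m-r$. If $q_t\in P_w$, put $x_{q_t}=\Pi(\tau^t_{p_w}-\tau^t_{q_t})$. Let all remaining $x_p$ be zero. Then $\operatorname{sep}(x+\Pi\tau^t)=0$ for every $t$, and Lemma 2(ii) proves the first assertion.

Now let $\sigma$ be a random menu and $\delta=(3^\nu m^2)^{-N/(\nu j)}$. If $\Delta(\sigma)<\delta$, there are pairs of rivals $\{p_t,q_t\}$ for which the system
$$\|x_{p_t}-x_{q_t}+\sigma^t_{p_t}-\sigma^t_{q_t}\|<\delta,\qquad t=1,\dots,N,\tag{4}$$
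has a solution. Fix the pairs. They form a multigraph on $P$ with $k\ge r$ components, and we may normalize $x$ to vanish at one chosen vertex of each component.

Let $X\subseteq\mathbb R^{\nu(m-k)}$ be the set of normalized solutions of (4) with $3\delta$ in place of $\delta$. If (4) is solvable, moving each free vector of a solution by less than $\delta$ shows that
$$\operatorname{vol}X\ge(\delta^\nu\operatorname{vol}B)^{m-k}.$$
Condition on the corrections $\sigma^t$ belonging to a spanning forest. Their inequalities define a set of volume $((3\delta)^\nu\operatorname{vol}B)^{m-k}$. At any given point, the other $N-m+k$ inequalities hold independently, each with probability at most $(3\delta)^\nu$. By Fubini's theorem and Markov's inequality, (4) is solvable with probability at most
$$3^{\nu N}\delta^{\nu(N-m+k)}\le3^{\nu N}\delta^{\nu j}=m^{-2N}.$$
There are at most $(m^2/2)^N$ choices of the pairs. Hence $\Delta(\sigma)\ge\delta$ with probability at least $1-2^{-N}$, and Lemma 2(i) completes the proof. $\square$

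The flow that becomes strict here is already an equilibrium of $c$, so no traffic has to be reassigned. Fewer corrections suffice when the uncertainty has few parameters.

**Proposition 1** *Let $c(\cdot,\xi)$, $\xi\in\Xi\subseteq\mathbb R^k$, be a family of costs that is semialgebraic in $(y,\xi)$. If $N\nu>k$, then almost surely a random menu contains, for every $\xi$, a correction that yields a strict equilibrium. If $N\nu\le k$ and $N\le m-r$, there is such a family for which no menu of length $N$ has this property.*

*Proof* We use the selection and dimension theorems for semialgebraic sets [13]. Choose a scalar equilibrium $y(\xi)$ semialgebraically. The vectors $x=\Pi c(y(\xi),\xi)$ form a set of dimension at most $k$. For each such $x$, the menus with $\operatorname{sep}(x+\sigma^t)=0$ for all $t$ form a set of codimension at least $N\nu$. If $N\nu>k$, the union of these sets has measure zero, and Lemma 2(i) applies.

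For the second assertion, use the costs (1) with a fixed large $M$, taking as parameters the vectors $x_{q_1},\dots,x_{q_N}\in2B$ from the proof of Theorem 1. $\square$

## 3 Short Menus

From now on $r=1$. In this section $N=m-1+j$ with $j\ge1$. We show how far (3) can be improved by constructing, for an arbitrary menu, a cost that nearly defeats all its corrections at once.

A *$Q$-array*, where $Q$ is a positive integer, is a table $f(t,p)$ with entries in $\{-Q,\dots,Q\}^\nu$. Its rows will represent corrections and its columns paths.

**Definition 1** A *block* of a $Q$-array consists of a set $R$ of rows, a nonempty set $C$ of columns, and vectors $z_p\in\mathbb Z^\nu$, $p\in C$, which *tie* every row $t\in R$. This means that
$$z_p+f(t,p)=z_q+f(t,q)\quad\text{for some distinct }p,q\in C.$$
The *excess* of the block is $|R|-|C|+1$, and its *density* is the excess divided by $|C|$.

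**Lemma 3** *Let $\alpha>0$, and suppose that every $n\times n$ $Q$-array contains a block of density at least $\alpha$. If $1\le j\le\alpha(m-n)$, then $\kappa(m,m-1+j)\le\sqrt\nu/Q$.*

*Proof* Given $\sigma^1,\dots,\sigma^N\in B^P$, let $f(t,p)$ be a nearest integer vector to $Q\sigma^t_p$. If $z$ ties all rows of $f$, then $\operatorname{sep}(z/Q+\sigma^t)\le\sqrt\nu/Q$ for every $t$. By (2), it suffices to find such a $z$.

Two blocks with disjoint rows and disjoint columns can be *joined* by any further row: translate all vectors of the second block so that this row becomes tied between a column of each block. The excesses add.

Among the blocks of $f$ with density at least $\alpha$, take one with the most columns, and let $g$ be its excess. It leaves $m-|C|$ columns and $m-|C|+j-g$ rows unused. If $g<j$, then $|C|<j/\alpha\le m-n$. The unused part then contains an $n\times n$ subarray and one more row. Joining our block to a block of density at least $\alpha$ in this subarray contradicts maximality.

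Hence $g\ge j$, and there are no more unused rows than unused columns. Each unused column is a block with no rows. Joining these one at a time ties all remaining rows. $\square$

We build dense blocks from walks. In an $n\times n$ array, a *walk of length $L$* is a sequence $\omega=(p_0,t_1,p_1,\dots,t_L,p_L)$ of alternating columns and rows. Its *ends* are $p_0$ and $p_L$, and its other terms form its *interior*. It is *simple* if no row or column is repeated. Its *weight* is
$$f(\omega)=\sum_{i=1}^L\big(f(t_i,p_{i-1})-f(t_i,p_i)\big),$$
and its *type* is $(p_0,p_L,f(\omega))$. All weights lie in the cube $D=\{-2LQ,\dots,2LQ\}^\nu$.

If vectors $z_{p_0}$ and $z_{p_L}$ are given, we say that $\omega$ *fits* when $z_{p_L}-z_{p_0}=f(\omega)$. For a simple walk that fits, the recursion
$$z_{p_i}=z_{p_{i-1}}+f(t_i,p_{i-1})-f(t_i,p_i)$$
ties $L$ rows using only $L-1$ new columns.

An *$(s,L)$-theta* is a collection of $s$ simple walks of length $L$ with the same type and pairwise disjoint interiors. It gives a block with $s(L-1)+2$ columns and excess $s-1$.

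The next lemma follows Janzer's argument for theta graphs [7, Lemmas 2.5 and 2.6, Theorem 3.7]. Since our weights lie in an abelian group, Fourier analysis gives a short proof with an explicit dependence on $L$.

**Lemma 4** *Let $L\ge1$ and $s\ge2$. If an $n\times n$ array has no $(s,L)$-theta, then the number of ordered pairs of walks of length $L$ with equal types is at most $n^2(4sL^2n)^{2L-1}$.*

*Proof* Let $Z_k$ be the number of walks of length $k$ with $p_0=p_k$ and weight zero. Then $Z_1=n^2$. Following one walk and then the other backwards identifies the pairs in the statement with the walks counted by $Z_{2L}$.

For $\theta\in[0,1]^\nu$, define matrices by $A_\theta(p,t)=\exp(2\pi\mathrm i\langle\theta,f(t,p)\rangle)$ and $S_\theta=A_\theta A_\theta^*$. Orthogonality of characters gives
$$Z_k=\int\operatorname{tr}S_\theta^k\,d\theta.$$
As $S_\theta$ is positive semidefinite, both $k\mapsto S_\theta^k(p,p)$ and $k\mapsto Z_k$ are moment sequences of positive measures on $[0,\infty)$. They are therefore log-convex. In particular, the ratios $Z_k/Z_{k-1}$ are nondecreasing, and for $1\le a\le k-1$,
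$$S_\theta^a(p,p)\,S_\theta^{k-a}(p,p)\le S_\theta(p,p)\,S_\theta^{k-1}(p,p)=n\,S_\theta^{k-1}(p,p).$$
Sum over $p$ and integrate. For given $1\le i<i'\le k$, taking $a=i'-i$ shows that at most $nZ_{k-1}$ of the walks counted by $Z_k$ have $p_i=p_{i'}$. The same argument with $A_\theta^*A_\theta$ bounds the number with $t_i=t_{i'}$. Call a closed walk *degenerate* if one of these coincidences occurs. At most $k^2nZ_{k-1}$ of the walks counted by $Z_k$ are degenerate.

Take $k=2L$. On the walks of length $L$ with a given type, form a graph by joining two walks when their closed walk is not degenerate. A clique of size $s$ would be an $(s,L)$-theta. By Turán's theorem, at least a fraction $1/s$ of the ordered pairs, including the diagonal ones, are nonadjacent. Summing over types, we obtain
$$Z_{2L}/s\le4L^2nZ_{2L-1}.$$
Thus each of the ratios $Z_2/Z_1,\dots,Z_{2L}/Z_{2L-1}$ is at most $4sL^2n$, which proves the lemma. $\square$

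For fixed $s$ and $L$, Lemma 4 forces a theta when $Q^\nu$ is a small multiple of $n^{2L-1}$. To match (3) we need one more power of $n$. We obtain it from a larger block: if there is no theta, the walks have many different types, and many of them fit randomly chosen vectors.

**Lemma 5** *Let $L\ge1$ and $\alpha>0$ satisfy $\alpha(L-1)<1$. There is $a_0>0$, depending only on $L,\alpha,\nu$, such that for all sufficiently large $n$, every $n\times n$ $Q$-array with $Q^\nu\le a_0n^{2L}$ contains a block of density at least $\alpha$.*

*Proof* Choose $s\ge3$ such that
$$\frac{s-2}{s(L-1)+2}\ge\alpha.$$
An $(s,L)$-theta would be a block of the required density, so assume there is none. The positive constants $a_1,a_2,\lambda,\eta$ below are chosen in this order and depend only on $L,s,\nu$.

Order the columns. For large $n$, there are at least $n^{2L+1}/3$ simple walks of length $L$ with $p_0<p_L$. By Lemma 4 and the Cauchy–Schwarz inequality, they have at least $a_1n^{2L+1}$ different types, where $0<a_1\le1$. Select one walk of each of these types. Put
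$$a_2=2^{-\nu-2}a_1,\qquad\lambda=\frac{a_2}{L^2},\qquad\eta=\min\left\{\frac1{4L},\frac{a_2\lambda}s\right\},\qquad h=\lfloor\eta n\rfloor,\qquad F=h^2n^{2L-1}.$$

Let $U$ be a uniformly random set of $h$ columns. For large $n$, a given simple walk has both ends in $U$ and no interior column in $U$ with probability at least
$$\frac{h(h-1)}{n(n-1)}\big(1-(L-1)\eta\big)\ge\frac{h^2}{2n^2}.$$
We can therefore fix $U$ so that the family $\mathcal F$ of selected walks with this property satisfies $a_1F/2\le|\mathcal F|\le F$.

Say that two distinct members of $\mathcal F$ *conflict* if their interiors meet. Specifying the positions of a common row or column shows that each member conflicts with at most $2L^2F/n$ others. There are thus at most $L^2F^2/n$ unordered conflicting pairs.

Choose the vectors $z_u$, $u\in U$, independently and uniformly in $D$. Each member of $\mathcal F$ fits with probability between $2^{-\nu}/|D|$ and $1/|D|$. Two distinct members both fit with probability at most $|D|^{-2}$. Indeed, if they have the same ends, their weights differ and they cannot both fit. Otherwise one of them has an end not shared by the other, and we expose the vector at that end last.

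Independently retain each member of $\mathcal F$ with probability $\lambda n|D|/F$. This number is at most one for a sufficiently small $a_0$, since $|D|\le(5L)^\nu a_0n^{2L}$ and $F/n\ge\eta^2n^{2L}/4$. Let $X$ count the retained walks that fit, and let $Y$ count the conflicting pairs among them. Then
$$\mathbb E(X-Y)\ge2a_2\lambda n-L^2\lambda^2n=a_2\lambda n\ge sh.$$
Fix an outcome with $X-Y\ge sh$ and delete one walk from each conflicting pair. There remain $g\ge sh$ fitting walks whose interiors are pairwise disjoint and avoid $U$.

Together with $U$, these walks form a block with $gL$ rows and $g(L-1)+h$ columns. Its density is
$$\frac{g-h+1}{g(L-1)+h}\ge\frac{s-1}{s(L-1)+1}\ge\alpha.\qquad\square$$

**Theorem 2** *Let $r=1$, $\gamma>0$ and $N=\lceil(1+\gamma)m\rceil$. With constants depending only on $\ell$ and $\gamma$,*
$$m^{-2/\gamma-2}\ \lesssim\ \kappa(m,N)^{\ell-1}\ \lesssim\ m^{-2\lceil1/\gamma\rceil}.$$

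*Proof* The first inequality follows from (3), because $N/j\le1+1/\gamma$.

For the second we may assume that $m$ is large, since $\kappa\le1$. Put $L=\lceil1/\gamma\rceil$. Then $\gamma(L-1)<1$, so there is $\alpha>\gamma$ with $\alpha(L-1)<1$. Let
$$n=\left\lfloor\frac{\alpha-\gamma}{2\alpha}\,m\right\rfloor,\qquad Q=\left\lfloor(a_0n^{2L})^{1/\nu}\right\rfloor.$$
For large $m$ we have $j\le\gamma m+2\le(\alpha+\gamma)m/2\le\alpha(m-n)$. Lemmas 3 and 5 give $\kappa(m,N)\le\sqrt\nu/Q\lesssim m^{-2L/\nu}$. $\square$

The two exponents differ by at most $2$. Their difference tends to zero as $\gamma$ approaches any of $1,\frac12,\frac13,\dots$ from below.

**Example 2** With two criteria and $\lceil1.99m\rceil$ corrections, the best guaranteed radius lies between constant multiples of $m^{-4.03}$ and $m^{-4}$. With $\lceil1.099m\rceil$ corrections, it lies between constant multiples of $m^{-22.21}$ and $m^{-22}$.

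We now let the surplus $j$ be sublinear.

**Theorem 3** *Let $r=1$ and fix $\ell$. Suppose that $m\to\infty$, $j/m\to0$ and $j/\sqrt m\to\infty$. Then*
$$(2-o(1))\,\frac mj\log\frac{j^2}m\ \le\ (\ell-1)\log\frac1{\kappa(m,m-1+j)}\ \le\ (2+o(1))\,\frac mj\log m.$$
*If moreover $j=m^{1-o(1)}$, then $\kappa(m,m-1+j)^{\ell-1}=m^{-(2+o(1))m/j}$.*

*Proof* The right-hand inequality follows from (3). For the other, fix $s\ge2$ and put
$$n=\lfloor m/s\rfloor,\qquad L=\left\lfloor(1-1/s)^2m/j\right\rfloor.$$
Then $L\to\infty$ and $n/(4sL^2)\ge j^2/(8s^2m)\to\infty$. Let $Q$ be the largest integer such that
$$|D|=(4LQ+1)^\nu<\left(\frac n{4sL^2}\right)^{2L-1}.$$
It is positive for large $m$, and $\nu\log Q\ge(2-o(1))L\log(j^2/m)$.

An $n\times n$ $Q$-array has $n^{2L+1}$ walks of length $L$, of at most $n^2|D|$ types. By the Cauchy–Schwarz inequality, the number of ordered pairs with equal types is at least
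$$n^{4L}/|D|>n^2(4sL^2n)^{2L-1}.$$
By Lemma 4 the array contains an $(s,L)$-theta, whose density is at least $\alpha=(s-1)/(sL)$. Since $\alpha(m-n)\ge(1-1/s)^2m/L\ge j$, Lemma 3 gives $\kappa(m,m-1+j)\le\sqrt\nu/Q$.

This proves the left-hand inequality with $2(1-1/s)^2$ in place of $2$. As $s$ is arbitrary, the theorem follows. $\square$

In the range of the last assertion, no design improves on the leading term in the exponent achieved by a random menu.

For the shortest menus we use cycles. A *simple cycle* is a nondegenerate closed walk of length at least two. Kane, Lovett and Rao [9, Theorem 1.4] proved that every $n\times n$ array with entries in an abelian group of order less than $2^{n/2-2}$ has a simple cycle of weight zero. The second half of the next proof adapts their construction [9, Theorem 1.2] to the integers.

**Proposition 2** *Let $r=1$ and $j\ge1$. With a constant depending only on $\ell$,*
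$$\frac{2^{-16m}}{2m\sqrt\ell}\ \le\ \kappa(m,m-1+j)\ \lesssim\ 2^{-m/(5\nu j)}.$$
*In particular, $\kappa(m,m-1+j)=2^{-\Theta(m)}$ for fixed $j$ and $\ell$.*

*Proof* For the upper bound put $n=\lfloor m/(j+1)\rfloor$, which we may assume to be large. Let $Q$ be the largest integer with $(2nQ+1)^\nu<2^{n/2-2}$. By the theorem just quoted, every $n\times n$ $Q$-array has a simple cycle whose weight vanishes modulo $2nQ+1$. The coordinates of this weight are at most $2nQ$ in absolute value, so it is zero.

The cycle is a block of excess one and density at least $1/n$. Lemma 3 gives $\kappa\le\sqrt\nu/Q\lesssim n2^{-n/(2\nu)}$. The stated bound follows because $n\ge m/(2j)-1$.

For the lower bound it suffices to take $N=m$. Number the rows and the columns from $0$ to $m-1$, choose $k$ with $m\le2^k<2m$, and let $b_i$ denote the $i$th binary digit. For $0\le i<k$ and $0\le a<2^{i+1}$, consider the two scalar arrays
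$$b_i(p)\,\mathbf 1[t\equiv a\bmod2^{i+1}],\qquad b_i(t)\,\mathbf 1[p\equiv a\bmod2^{i+1}].$$
In each of them, the weight of a simple cycle has absolute value less than $2^{k-i}$.

Given a simple cycle, take the largest $i$ for which $b_i$ is nonconstant on its columns or on its rows. By symmetry, suppose it is nonconstant on the columns. The rows agree in all higher digits, so they are distinct modulo $2^{i+1}$. One of them joins columns with different values of $b_i$. Hence the cycle has weight $\pm1$ in one of the arrays.

Combine all these arrays as the digits of one integer array $f$, using radix $2^{k-i}$ for those of index $i$. Then
$$0\le f<2^{\sum_i2^{i+2}(k-i)}\le2^{16m}.$$
Every simple cycle has nonzero weight in $f$, because its lowest nonzero digit weight is not divisible by the corresponding radix.

Put $\sigma^t_p=2^{-16m}f(t,p)u$, where $u\in H$ is a unit vector. Suppose a system (4) has a solution for some $\delta$. Its $m$ pairs form a multigraph on $m$ vertices, which contains a cycle, possibly of two parallel edges. Summing around this cycle cancels $x$ and gives $2^{-16m}<m\delta$. Therefore $\Delta(\sigma)\ge2^{-16m}/m$, and (2) applies. $\square$

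## 4 Long Menus

For $N\ge m^2$, each doubling of the length brings only a small gain. The proof uses birthday estimates of the kind familiar from perfect hashing [4].

**Theorem 4** *Let $r=1$ and $N\ge m^2$. With constants depending only on $\ell$,*
$$\kappa(m,N)^{\ell-1}\asymp\frac{\min\{\log N,m\}}{m^2}.$$

*Proof* For bounded $m$ the assertion follows from $0<\kappa(m,m)\le\kappa(m,N)\le1$. Let $m$ be large.

We begin with the upper bound. If $m$ points of $B$ have mutual distances at least $\delta$, comparison of volumes gives $\delta^\nu\le4^\nu/m$. Taking $x=0$ thus settles the case $\log N\ge2^{-\nu-4}m$.

In the other case, fix a menu $\sigma$ in $B^P$ and choose the $x_p$ independently and uniformly in $2B$. For a given $t$, each point $x_p+\sigma^t_p$ lies in $B$ with probability $2^{-\nu}$, and is uniform in $B$ conditional on doing so. By Chernoff's inequality, at least $k=\lceil2^{-\nu-1}m\rceil$ of the points lie in $B$, except with probability at most $\exp(-2^{-\nu-3}m)<1/(2N)$.

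For $\delta\le1$, a ball of radius $\delta/2$ centered in $B$ contains at least a fraction $(\delta/4)^\nu$ of $B$. Such balls about $\delta$-separated points have disjoint interiors. Exposing the points successively, we see that $k$ independent uniform points of $B$ are $\delta$-separated with probability at most
$$\exp\left(-\binom k2(\delta/4)^\nu\right).$$
This is less than $1/(2N)$ when $\delta^\nu$ is a sufficiently large constant multiple of $(\log N)/m^2$. That choice has $\delta\le1$ for large $m$. A union bound gives an $x$ with $\operatorname{sep}(x+\sigma^t)<\delta$ for all $t$, and (2) yields the upper bound.

For the lower bound, define $\delta$ by $(3\delta)^\nu=\min\{\log N,m\}/(4m^2)$ and take a random menu. For fixed $x$ and $t$,
$$\Pr\big(\operatorname{sep}(x+\sigma^t)\ge3\delta\big)\ge\prod_{i<m}\big(1-i(3\delta)^\nu\big)\ge\exp\big(-m^2(3\delta)^\nu\big)\ge N^{-1/4}.$$
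All corrections therefore fail at $x$ with probability at most $\exp(-N^{3/4})\le\exp(-m^{3/2})$. The cube $[0,3m]^{\nu m}$ has a $\delta$-net of size $\exp(O(m\log m))$ for the norm $\max_p\|x_p\|$. Hence some menu succeeds at every point of the net. This menu satisfies $\max_t\operatorname{sep}(x+\sigma^t)\ge\delta$ throughout the cube.

Now let $x$ be arbitrary. In each of the $\nu$ coordinates, sort the $m$ values and shorten to $3$ every gap between consecutive values that exceeds $3$. After a translation this gives a point $x'$ of the cube. For each pair $p,q$, either $x_p-x_q=x'_p-x'_q$ or $\|x_p-x_q\|>3$. In the latter case the pair stays at distance greater than $1\ge\delta$ under every correction. A correction that separates $x'$ by $\delta$ thus does the same for $x$, and so $\Delta(\sigma)\ge\delta$. $\square$

The cost (1) with $x=0$ limits the radius to $O(m^{-1/(\ell-1)})$ even when the correction is chosen with full knowledge of the cost. By Theorem 4, a menu attains this order if and only if its length is $2^{\Omega(m)}$.

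Two gaps remain. Theorem 2 does not determine the exact exponent for any individual $\gamma$. For $j$ unbounded and $O(\sqrt m)$, Theorem 1 and Proposition 2 determine $\log(1/\kappa)$ only within a factor $O(\log m)$.

## References

1. Bertsimas, D., Caramanis, C.: Finite adaptability in multistage linear optimization. IEEE Trans. Automat. Control **55**(12), 2751–2766 (2010)
2. Brakensiek, J., Dhar, M., Gopi, S.: Improved constructions and lower bounds for maximally recoverable grid codes. arXiv:2509.15013 (2025)
3. Emelichev, V.A., Girlich, E., Nikulin, Yu.V., Podkopaev, D.P.: Stability and regularization of vector problems of integer linear programming. Optimization **51**(4), 645–676 (2002)
4. Fredman, M.L., Komlós, J.: On the size of separating systems and families of perfect hash functions. SIAM J. Algebraic Discrete Methods **5**(1), 61–68 (1984)
5. Goh, C.J., Yang, X.Q.: Vector equilibrium problem and vector optimization. European J. Oper. Res. **116**(3), 615–628 (1999)
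6. Gopalan, P., Hu, G., Kopparty, S., Saraf, S., Wang, C., Yekhanin, S.: Maximally recoverable codes for grid-like topologies. In: Proc. 28th ACM-SIAM Symposium on Discrete Algorithms, pp. 2092–2108 (2017)
7. Janzer, O.: Rainbow Turán number of even cycles, repeated patterns and blow-ups of cycles. Israel J. Math. **253** (2023). Numbering as in arXiv:2006.01062
8. Janzer, O., Sudakov, B., Tomon, I.: Small subgraphs with large average degree. Combinatorica **44** (2024)
9. Kane, D., Lovett, S., Rao, S.: The independence number of the Birkhoff polytope graph, and applications to maximally recoverable codes. SIAM J. Comput. **48** (2019). Numbering as in arXiv:1702.05773
10. Luc, D.T., Phuong, T.T.T.: Equilibrium in multi-criteria transportation networks. J. Optim. Theory Appl. **169**(1), 116–147 (2016)
11. Minh, N.B., Phuong, T.T.T.: Robust equilibrium in transportation networks. Acta Math. Vietnam. **45** (2020)
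12. Smith, M.J.: The existence, uniqueness and stability of traffic equilibria. Transp. Res. B Methodol. **13**(4), 295–304 (1979)
13. van den Dries, L.: Tame Topology and O-minimal Structures. Cambridge University Press, Cambridge (1998)
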